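\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Mon}{\mathcal F_{\mathrm{mon}}}
\newcommand{\Lip}{\mathcal F_{\Lambda}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wid}{\operatorname{width}}
\newcommand{\spn}[2]{\langle #1,#2\rangle}

\title{Honest Set-Valued Oracles for Unknown\\ Monotone or Lipschitz Reactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oracle whose answers change the world has to learn how they do so, and it sees outcomes only for the answers it gives.
It may seem that it must therefore give some false answers first.
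We show that a set-valued oracle need not, provided the world's reaction is monotone, or Lipschitz with a known constant.
Call an oracle \emph{honest} for a class of reactions if, under each of them, with high probability every set it ever announces contains the probabilities that result from announcing it.
We study one repeated question about $d$ events.

For monotone reactions, continuous or not, an honest oracle reaches width $\varepsilon$ in polynomially many rounds in $d$ and $1/\varepsilon$.
For answers on a fixed grid, and reactions that avoid the grid lines, we determine exactly which single cells honest oracles can announce.
The least and the greatest of them are alternating fixed points.
If the reaction takes only two values, there is just one such cell.

For $\Lambda$-Lipschitz reactions and fixed $d$, an honest oracle reaches width $\varepsilon$ in $\Lambda^{d+1}\varepsilon^{-(d+2)}$ rounds, up to a logarithmic factor.
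For $\Lambda\ge40$ and small $\varepsilon$, this many are necessary in the worst case.

Finally, suppose every answer must also be nearly centred on the truth.
For a generic smooth reaction with Lipschitz constant below $\Lambda$, and a small enough tolerance depending on the reaction, all such oracles that become sharp converge with high probability to the \emph{same} self-fulfilling prophecy, whatever their goals.
\end{abstract}

\section{Introduction}\label{sec:intro}

A forecast that people act on helps to decide whether it comes true.
If their reaction is continuous, some forecast is still correct after it has been published \citep{grunberg,simon}.
Often several are, and a forecaster who picks among them is steering the world.
This is a difficulty for plans to make AI safe by letting it only predict \citep{oesterheld,bengio2025}.

\citet{heitzig} proposes that the oracle answer with a credal set $C$.
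He writes $f(C)$ for the probability that results from announcing $C$, builds an isotone operator from $f$, and prescribes its least fixed point as the answer.
The construction takes $f$ as given.
Among the questions he leaves open are how $f$ could be estimated when only the announced answer is followed by an outcome, and which selection principle deserves to be called canonical.

\paragraph{Learning without lying}
We treat these two questions together.
The obvious way to learn $f$ is to try out answers and watch what happens.
But each trial is a public statement that someone relies on, and most of these statements will be false.
We ask instead that, with probability $1-\delta$, \emph{all} of the oracle's answers be true, starting with the first.

Announcing the whole space for ever meets this demand.
It is not clear that an oracle can do much better, since narrowing an answer moves the truth, possibly by far more than the answer was narrowed.
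We show that it can become arbitrarily sharp.
The demand also restricts which self-fulfilling prophecy it can arrive at, in some cases to a single one.

\paragraph{Contribution}
We first set up the model (Section~\ref{sec:model}) and show that honesty is too much to ask of point answers and of Heitzig's strongly self-consistent sets (Section~\ref{sec:why}).
For monotone reactions we give an honest oracle that needs polynomially many rounds.
We also characterise the grid cells that honest oracles can announce, when the reaction avoids grid lines (Section~\ref{sec:lattice}).
For Lipschitz reactions with any known constant, we give an honest oracle whose widths tend to zero (Section~\ref{sec:band}).
Its rate is optimal up to a logarithm in fixed dimension, for large constants and small widths (Section~\ref{sec:cost}).
We then show that sufficiently well-centred oracles have no choice of equilibrium, for generic smooth reactions strictly inside the Lipschitz class (Section~\ref{sec:choice}).
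Section~\ref{sec:beyond} allows the question to change every round, given finitely many continuous hypotheses, and Section~\ref{sec:sai} explains how to impose the guarantees on an untrusted predictor.
Proofs not given in the main text are in the technical appendix.

\paragraph{Related work}
Learning guarantees in performative prediction \citep{perdomo2020} usually concern the final predictor or an average over rounds.
\citet{jagadeesan} use confidence bounds to control regret.
\citet{perdomo2025} and \citet{farina} need no continuity at all, and obtain randomised predictors that are calibrated or stable on average.
\citet{gao} give asymptotic confidence regions for retraining procedures.
None of these results requires each forecast made along the way to be true.

Closest in subject, \citet{mahrous} study prediction sets that must cover the outcome at a performatively stable predictor.
They show that nontrivial sets cannot be guaranteed once the sensitivity reaches $1$.
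Our sets contain probabilities, are themselves what the world reacts to, and are judged against that reaction.
In this setting no Lipschitz constant is too large.

Several of our tools are borrowed.
Honesty is the defining property of a confidence sequence \citep{darling}, here with a target that depends on the announced set, and it is akin to ``knows what it knows'' learning \citep{kwik}.
Acting only where a confidence band certifies safety is the idea of safe exploration \citep{sui}, where the learner is in general limited to some reachable region.
We show that in our two classes this region always contains narrow answers, and we study which ones.
Solving a fixed-point problem in each round is familiar from forecast hedging \citep{foster}.
Our lower bound uses a long winding path, in the spirit of \citet{hpv}.
The selection principles that emerge are relatives of risk dominance and of the tracing procedure \citep{harsanyi}, and their analysis uses \citet{tarski}, \citet{browder} and \citet{chow}.
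To our knowledge, it is new that these principles are forced on a forecaster by the need to stay correct while learning.

\section{Known Vs Unknown Reactions}\label{sec:model}

The question asks for the probabilities of $d$ events, that is, for a point of $K=[0,1]^d$.
Vectors are ordered coordinatewise, and $\|\cdot\|$ is the maximum norm.
An \emph{answer} is a box $C=[\ell,u]\subseteq K$ with $\ell\le u$.
Its \emph{width} is $\|u-\ell\|$, and the Hausdorff distance between two boxes is $d_H=\max\{\|\ell-\ell'\|,\|u-u'\|\}$.

A \emph{reaction} is a Borel map $f$ from boxes to $K$.
The answer $C$ is \emph{true} if $f(C)\in C$, and \emph{false} otherwise.
We write $g(p)=f(\{p\})$ and call a fixed point of $g$ an \emph{equilibrium}.

The question is asked in rounds $t=1,2,\dots$
An \emph{oracle} is any measurable rule that picks the answer $C_t$, of width $w_t$, from a private random seed and the earlier outcomes.
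It then sees an outcome $Y_t\in\{0,1\}^d$ whose coordinates, given the past, are independent with means $f(C_t)$.
We write $P_f$ for the resulting law, and fix $\delta\in(0,1)$.

\begin{definition}[Honesty]\label{def:honest}
An oracle is \emph{$\delta$-honest} for a class $\mathcal F$ of reactions if
\[
 P_f\bigl(f(C_t)\in C_t\text{ for all }t\bigr)\ge1-\delta\qquad\text{for every }f\in\mathcal F .
\]
\end{definition}

Some restriction on $\mathcal F$ is needed, because a contrarian world can falsify every answer except $K$.
We use two classes.
Write $[\ell,u]\preceq[\ell',u']$ if $\ell\le\ell'$ and $u\le u'$; this order compares optimism and is different from inclusion.
The class $\Mon$ consists of the reactions with $f(C)\le f(C')$ whenever $C\preceq C'$.
For $\Lambda\ge1$, the class $\Lip$ consists of those with $\|f(C)-f(C')\|\le\Lambda\,d_H(C,C')$.

\begin{lemma}[Indistinguishability]\label{lem:couple}
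Let $f$ and $f'$ agree on a Borel set $S$ of answers, and let $\tau\le\infty$ be the first round with $C_\tau\notin S$.
Then $(\tau,C_\tau)$ has the same law under $P_f$ and $P_{f'}$.
\end{lemma}

\begin{proof}
Run the oracle against both reactions with the same seed, and generate the outcomes from the same uniform random variables.
The runs coincide up to and including the choice of $C_\tau$.
\end{proof}

\section{Why Ask Only for True Sets?}\label{sec:why}

A point-valued oracle cannot be honest for either class.
Its first answer is almost surely false for all but countably many constant reactions.

At the other end, strong self-consistency \citep{heitzig} demands in particular that $f(C')\in C$ for every sub-answer $C'\subseteq C$.
That is a claim about many answers that were never given, and a learner cannot afford it.

\begin{proposition}\label{prop:strong}
Let $\mathcal F$ be $\Mon$ or $\Lip$.
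Suppose that under every $f\in\mathcal F$, with probability at least $1-\delta$, an oracle satisfies $f(C')\in C_t$ for all $t$ and all boxes $C'\subseteq C_t$.
Then under any reaction with $f(K)=(\frac12,\dots,\frac12)$, it answers $K$ for ever with probability at least $1-2\delta$.
\end{proposition}

\begin{proof}
Define coordinatewise $f^+([\ell,u])=\min\{1,\ell+\frac12\}$ and $f^-([\ell,u])=\max\{0,u-\frac12\}$.
Both are monotone and $1$-Lipschitz, and both agree with $f$ at $K$.
Let $[\ell,u]$ be the first answer other than $K$.
If some $u_i<1$, then $f^+(\{u\})\notin[\ell,u]$.
If some $\ell_i>0$, then $f^-(\{\ell\})\notin[\ell,u]$.
By Lemma~\ref{lem:couple}, each case has probability at most $\delta$.
\end{proof}

Such an oracle would say nothing even about a fair coin that ignores it.
We therefore work with the weaker condition $f(C)\in C$.

\section{The Lattice Construction}\label{sec:lattice}

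Let $f$ be monotone.
If $[0,u]$ is known to produce at most $u'\le u$, then $[0,u']$ is true as well.
So the oracle can lower the upper end until it meets the truth.
It cannot then simply raise the lower end, since this may push the truth out at the top.
It can, however, raise the lower end while resetting the upper end to $1$, and then descend again.

\paragraph{Two nested iterations}
Fix $\varepsilon\in(0,1)$ and put $n=\lceil4/\varepsilon\rceil$.
To \emph{probe} a box, announce it $\lceil\frac12n^2\log(2d(dn+1)^2/\delta)\rceil$ times and take the mean outcome $\hat y$.
Let $y^-$ be $\hat y-\frac1n$ rounded down, and $y^+$ be $\hat y+\frac1n$ rounded up, to multiples of $\frac1n$ in each coordinate.
The oracle starts with $\ell=v=0$ and proceeds as follows.
\begin{enumerate}
\item Set $u=(1,\dots,1)$.
\item Probe $[\ell,u]$. If $(u\wedge y^+)\vee v$ differs from $u$, make it the new $u$ and repeat this step.
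\item If $y^-\le\ell$, announce $[\ell,u]$ for ever. Otherwise replace $\ell$ by $\ell\vee y^-$, set $v=u$, and return to step 1.
\end{enumerate}
Should $\ell\le v$ ever fail, which takes a misleading probe, it announces $K$ from then on.

\begin{theorem}[Monotone reactions]\label{thm:speed}
This oracle is $\delta$-honest for $\Mon$.
Under every $f\in\Mon$, with probability at least $1-\delta$, all its answers are true and all those after round $O\bigl(d^2\varepsilon^{-4}\log\frac{2d}{\varepsilon\delta}\bigr)$ have width at most $\varepsilon$.
\end{theorem}

No continuity is assumed, and the oracle needs to know no constant of $f$.

\paragraph{Which prophecies can be reached}
To get an exact statement we fix the precision of the answers.
For any $n\ge1$, cut $K$ into $n^d$ equal closed \emph{cells}, indexed by the lattice $X=\{1,\dots,n\}^d$.
For $x,y\in X$, the \emph{grid box} $\spn xy$ is the smallest box containing both cells.
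Call $f$ \emph{off-grid} if each $f(\spn xy)$ lies in the interior of a cell, and denote that cell by $\phi(x,y)$.
For monotone $f$, the map $\phi$ is symmetric and isotone in each argument.

\begin{definition}[Uncontested cells]\label{def:contest}
A cell $y\ne x$ \emph{contests} $x$ if $\phi(x,y)=y$.
A cell that no other cell contests is \emph{uncontested}.
\end{definition}

So $y$ contests $x$ if saying ``somewhere between $x$ and $y$'' makes $y$ come true.
By the Knaster--Tarski theorem, $\phi(x,\cdot)$ has a least fixed point $\alpha(x)$ and a greatest fixed point $\beta(x)$, both isotone in $x$.
Thus $x$ is uncontested exactly when $\alpha(x)=x=\beta(x)$.
In particular an uncontested cell is a true answer.
Put
\[
 x^-=\text{the least fixed point of }\beta,\qquad x^+=\text{the greatest fixed point of }\alpha .
\]
In the notation of the $\mu$-calculus \citep{arnold}, these are the alternating fixed points $\mu x.\nu y.\phi(x,y)$ and $\nu x.\mu y.\phi(x,y)$.

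\begin{theorem}[What honest oracles can say]\label{thm:cells}
Let $f\in\Mon$ be off-grid, and consider oracles that announce only grid boxes.
\begin{enumerate}
\item[(a)] Uncontested cells exist. The least is $x^-$ and the greatest is $x^+$.
\item[(b)] An oracle that is $\delta$-honest for $\Mon$ ever announces a contested cell with probability at most $2\delta$.
\item[(c)] There is an oracle, not depending on $f$ and $\delta$-honest for $\Mon$, that with probability at least $1-\delta$ announces every uncontested cell within finitely many rounds.
\end{enumerate}
\end{theorem}

Part (b) covers every honest oracle, however it is built and whatever it wants.

\begin{corollary}\label{cor:two}
If an off-grid monotone reaction takes only two values, exactly one cell is uncontested.
\end{corollary}

\begin{proof}
If $x\ne y$ were both uncontested, then $\phi(x,x)=x$, $\phi(y,y)=y$ and $\phi(x,y)\notin\{x,y\}$ would be three different values.
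\end{proof}

\paragraph{A worked example}
The backers of a fundraising campaign pledge if the midpoint of the announced interval exceeds a threshold $\theta$.
The campaign succeeds with probability $0.55$ if they pledge and $0.05$ otherwise.
Take $n=10$ and $0.05<\theta<0.55$, so that the cells $[0,0.1]$ and $[0.5,0.6]$ are both true answers.
The interval spanning them has midpoint $0.3$.
Hence the high cell is the uncontested one if $\theta<0.3$, and the low cell if $\theta>0.3$.
Honesty selects the equilibrium that lies further from the threshold, which is the criterion of risk dominance.

For $\theta=0.4$ this differs from iterating the reaction from the no-information baseline.
The answer $[0,1]$ produces $0.55$, which is already self-fulfilling.
An honest oracle may go on to say $[0.5,1]$, but it cannot establish that $[0.5,0.6]$ would be true.
So the selected equilibrium need not be the desirable one, and an oracle can avoid it by staying vague.

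With three values, honesty alone may leave a choice.
Let $d=1$ and $n=3$, and let $\phi(x,y)$ be $1$, $2$ or $3$ according as $x+y$ is below, equal to or above $4$.
Then cells $1$ and $3$ are both uncontested.

\section{Announcing One's Own Confidence Set}\label{sec:band}

We now drop monotonicity and assume $f\in\Lip$.
The oracle will answer with cubes
\[
 Q(p,w)=(1-w)p+wK,\qquad p\in K,\ w\in[0,1].
\]
These are all the axis-parallel cubes in $K$.
For $d=1$ they are all the intervals, written as the usual $w$-contamination of a probability $p$ \citep{walley}.

A true answer can still be slanted, with the truth placed wherever in it the oracle likes.
To measure this, we compare a cube $C$ of width $w$ and lower corner $\ell$ with the contamination of the truth itself.
Its \emph{bias} is
\[
 b_f(C)=d_H\bigl(C,Q(f(C),w)\bigr)=\|\ell-(1-w)f(C)\| .
\]
A cube with zero bias is \emph{centred}.
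The vacuous answer $K$ is always centred, and a singleton is centred exactly when it is an equilibrium.

\begin{definition}[Unbiasedness]\label{def:unbiased}
Let $\eta\in(0,1]$.
An oracle that announces only cubes is \emph{$(\eta,\delta)$-unbiased} for $\mathcal F$ if under every $f\in\mathcal F$, with probability at least $1-\delta$, all its answers are true and satisfy $b_f(C_t)\le\eta w_t$.
\end{definition}

Every true cube has bias at most its width, so $\eta=1$ gives back honesty.

\paragraph{Confidence bands}
The data yield, for each cube $C$ that might be announced next, a confidence box $B_t(C)$ for $f(C)$.
We build it at all scales at once.
For each level $k\ge0$, partition the cubes into \emph{bins} by a grid of mesh $2^{-k}/(2\Lambda)$ in the coordinates $(\ell,w)$.
There are at most $N_k=(3\Lambda2^k)^{d+1}$ bins of level $k$, each of diameter at most $2^{-k}/\Lambda$.
A bin $J$ of level $k$ is \emph{full} once
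\[
 n_k=\bigl\lceil\tfrac12\,4^k\log(2^{k+2}dN_k/\delta)\bigr\rceil
\]
answers have fallen in it, and $\hat y_J$ is then the mean outcome of the first $n_k$ of them.
Let $B_t(C)$ be the set of $y\in K$ such that
\begin{equation}\label{eq:band}
 \|y-\hat y_J\|\le2^{1-k}+\Lambda\dist(C,J)
\end{equation}
for every level $k$ and every bin $J$ of that level that is full before round $t$.

The oracle would like to announce its confidence set, but that set depends on what is announced.
So it looks for a fixed point.
Call a cube $C$ of width $w$ \emph{admissible} for a band $B$ if
\begin{enumerate}
\item[(A1)] $B(C)\subseteq C$,
\item[(A2)] $d_H(C,Q(y,w))\le\eta w$ for all $y\in B(C)$, and
\item[(A3)] $\eta w\le\wid B(C)$.
\end{enumerate}
The first two conditions certify truth and small bias.
The third forbids needless vagueness.

\begin{lemma}\label{lem:adm}
If $B$ is a continuous map from cubes to nonempty boxes, then an admissible cube exists for every $\eta\in(0,1]$.
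\end{lemma}

\paragraph{The instruction to the oracle}
\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}\itshape
In round $t$, announce any cube that is admissible for $B_t$.
If $B_t(C)$ is empty for some $C$, announce $K$.
\end{minipage}}
\end{center}

\begin{theorem}[Lipschitz reactions]\label{thm:upper}
Every oracle that follows this instruction is $(\eta,\delta)$-unbiased for $\Lip$.
Under every $f\in\Lip$, with probability at least $1-\delta$, it meets the conditions of Definition~\ref{def:unbiased} and, for all $\varepsilon\in(0,1)$ at once, gives at most
\[
 O_d\Bigl(\frac{\Lambda^{d+1}}{\eta^{d+3}\,\varepsilon^{d+2}}\log\frac{2\Lambda}{\eta\varepsilon\delta}\Bigr)
\]
answers wider than $\varepsilon$.
In particular $w_t\to0$ on this event.
\end{theorem}

The reason is that a wide admissible answer is one whose consequences are still uncertain, and announcing it reduces that uncertainty.
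The answers need not be nested, and they may widen again on the way.

\section{The Cost of Honesty}\label{sec:cost}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\Lambda\ge40$ and $0<\varepsilon\le1/120$.
There is a reaction $f\in\Lip$ under which every oracle that is $\delta$-honest for $\Lip$, with probability at least $1-3\delta^{1/4}$, gives no answer of width at most $\varepsilon$ in its first
\[
 10^{-6}\,320^{-d}\;\frac{\Lambda^{d+1}}{\varepsilon^{d+2}}\log\frac1\delta
\]
rounds.
\end{theorem}

For fixed $d$ and $\eta$ and small $\delta$, Theorem~\ref{thm:upper} is therefore optimal up to a logarithm.
When $\delta\le\varepsilon/\Lambda$ it is optimal up to a constant.
Allowing arbitrary closed sets as answers would not help, since the world may react only to their bounding boxes.

For comparison, let $d=1$ and allow false answers.
Bisection on the position of an interval of width $\varepsilon$ then finds a true one in $\varepsilon^{-2}$ rounds, up to logarithms.
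Honesty raises this to $\Lambda^2\varepsilon^{-3}$.
In the hard instance, the true answers that connect wide boxes to narrow ones form a long thin tunnel, and the oracle has to certify every part of it.

\section{Unbiased Oracles Have No Choice}\label{sec:choice}

Let $\Gamma_f$ be the connected component of $K$ in the set of centred cubes.
For continuous $f$ it contains at least one singleton.
This follows from the theorem of \citet{browder} that the fixed points of a continuous family of self-maps of $K$, here $p\mapsto f(Q(p,w))$, include a connected set reaching from $w=1$ to $w=0$.

\begin{definition}[Regularity]
A reaction is \emph{regular} if $\Gamma_f$ contains exactly one singleton $\{p^\star\}$, and $g$ is differentiable at $p^\star$ with $I-Dg(p^\star)$ invertible.
\end{definition}

\begin{proposition}[Regularity is generic]\label{prop:generic}
Let $f$ take values in $(0,1)^d$ and extend to a $C^2$ function of $(\ell,u)\in\mathbb R^{2d}$.
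Then $f+v$ is regular for almost every sufficiently small $v\in\mathbb R^d$.
\end{proposition}

A regular reaction may have many equilibria besides $p^\star$.
Sufficiently unbiased oracles cannot reach them.

\begin{theorem}[No choice]\label{thm:choice}
Let $f$ have Lipschitz constant strictly below $\Lambda$.
\begin{enumerate}
\item[(a)] For every $r>0$ there is $\eta_0>0$ such that, for $\eta\le\eta_0$, every $(\eta,\delta)$-unbiased oracle for $\Lip$ gives only true answers within distance $r$ of $\Gamma_f$, with probability at least $1-3\delta$.
\item[(b)] If $f$ is regular, there are $\eta_0>0$ and $\kappa$, depending only on $f$ and $\Lambda$, such that for $\eta\le\eta_0$ every $(\eta,\delta)$-unbiased oracle for $\Lip$ satisfies
\[
 P_f\bigl(d_H(C_t,\{p^\star\})\le\kappa w_t\text{ for all }t\bigr)\ge1-3\delta .
\]
\item[(c)] In the situation of (b), with probability at least $1-4\delta$, an oracle following the instruction of Section~\ref{sec:band} converges to $p^\star$ and gives only $O(\varepsilon^{-2}\log\frac2{\varepsilon\delta})$ answers wider than $\varepsilon$, for every $\varepsilon\in(0,1)$.
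The constant depends on $f$, $\Lambda$, $\eta$ and $d$.
\end{enumerate}
\end{theorem}

Definition~\ref{def:unbiased} does not mention equilibrium selection.
Yet by Theorems~\ref{thm:upper} and~\ref{thm:choice}, oracles that satisfy it and become sharp exist, and for small $\eta$ they all agree.
In this sense $p^\star$ is canonical.
Part (c) adds that for a fixed regular reaction the dependence on $\varepsilon$ is, up to a logarithm, that of estimating a coin's bias.

\paragraph{Relation to the tracing procedure}
Suppose the recipients fill in the vague part of an answer with a fixed prior $q$, so that $f(Q(p,w))=g((1-w)p+wq)$.
The centred cubes are then given by $p=g((1-w)p+wq)$, the equation of the linear tracing procedure \citep{harsanyi}.
For $d=1$ and continuous nondecreasing $g$, a regular reaction of this form has $p^\star=\lim_kg^k(q)$.
To see this, let $x$ run from $q$ to that limit and put $p=g(x)$ and $w=(g(x)-x)/(g(x)-q)$; if $g(q)=q$, keep $p=q$ instead.
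This is the equilibrium that ends the canonical interval of \citet{heitzig} when his baseline is $q$.

\section{Beyond a Single Question}\label{sec:beyond}

The fixed-point idea does not depend on the question being repeated.
Suppose there are $m$ hypotheses, one of which is correct.
In round $t$, hypothesis $i$ specifies a reaction $f_{i,t}$ that is known to the oracle and continuous in the answer.
It may depend in any way on the past and on the current question, and an adversary may choose the questions.

Let $L_{i,t}$ be the likelihood that hypothesis $i$ assigns to the first $t$ outcomes.
Discard $i$ for good once $L_{i,t}<(\delta/m)\max_jL_{j,t}$, and let $I_t$ be the hypotheses left before round $t$.
The oracle announces a box with
\begin{equation}\label{eq:hyp}
 C_t=\text{the smallest box containing }\{f_{i,t}(C_t):i\in I_t\}.
\end{equation}
Such a box exists by Brouwer's theorem, since the pairs $\ell\le u$ form a compact convex set.
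If $I_t$ is empty, the oracle announces $K$.

\begin{proposition}\label{prop:hyp}
With probability at least $1-2\delta$, all these answers are true and
\[
 \textstyle\sum_{t=1}^\infty w_t^2\le4m\bigl(1+3\log(m/\delta)\bigr).
\]
\end{proposition}

Reporting the range over plausible hypotheses is in the spirit of the cautious bounds of \citet{bengio2024}.
Equation~\eqref{eq:hyp} makes that range account for its own publication.

\section{Relation to the Scientist AI Programme}\label{sec:sai}

\paragraph{An untrusted predictor}
\citet{heitzig} places his rule in the scaffold that surrounds the predictor of a Scientist AI \citep{bengio2025}.
The rule takes as input the predictor's estimates for answers that are never given, so it relies on those estimates being sincere.

Conditions (A1)--(A3) can be checked from the public record of answers and outcomes and the constant $\Lambda$.
A scaffold can let the predictor propose any cube, publish it if it is admissible, and substitute an admissible one otherwise.
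The combined system follows the instruction of Section~\ref{sec:band} whatever the predictor does.
This includes a predictor that has goals and has the true $f$ written into its code, which is just one more rule for choosing among admissible cubes.
Under the hypotheses of Theorem~\ref{thm:choice}(b), it can affect the intermediate answers but, with high probability, not their limit.

\paragraph{What remains a design decision}
The designer still chooses the class of reactions, the tolerance $\eta$, and what it means for an answer to be centred.
A different notion of centring may select a different equilibrium.
Theorem~\ref{thm:choice} removes the oracle's discretion once these are fixed.

\section{Open Questions and Conclusion}\label{sec:open}

The tolerance $\eta_0$ in Theorem~\ref{thm:choice} depends on the reaction, and we give no estimate of it.
How small must it be for typical reactions?
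What is the optimal number of rounds in the monotone case?
Does a no-choice theorem hold when the questions change, or when the recipients themselves learn?

For monotone and for Lipschitz reactions, set-valued answers let an oracle learn a nearly sharp self-fulfilling prophecy from realised outcomes while, with high probability, saying nothing false.
The same requirement supplies a selection principle.
It leaves the uncontested cells in the off-grid monotone case and, together with sufficiently small bias, a single equilibrium in the regular case.

\appendix
\section{Technical Appendix}

The remaining proofs follow in the order of the main text.
We use the Azuma--Hoeffding inequality in this form.
\begin{quote}
(H) Suppose some rounds are marked, each before its outcome is seen.
For fixed $s\ge1$ and $x>0$, the probability that at least $s$ rounds are marked and the mean of $Y_t-f(C_t)$ over the first $s$ of them has norm above $x$ is at most $2d\,e^{-2sx^2}$.
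\end{quote}
We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $1/a$ with probability at most $a$.

\section{The Lattice Construction}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
By (H), with probability at least $1-\delta$ each of the first $(dn+1)^2$ probes satisfies $y^-\le f(C)\le y^+$, where $C$ is the box probed.
We work on this event.
Note that always $y^+\le y^-+4/n$.

We claim that whenever a probe starts,
\begin{align}
 &\ell\le v\le\ell+4/n\quad\text{and}\quad f([\ell,v])\ge\ell,\label{eq:i1}\\
 &v\le u\quad\text{and}\quad f([\ell,u])\le u.\label{eq:i2}
\end{align}
These imply that the probed box is true, because $\ell\le f([\ell,v])\le f([\ell,u])\le u$.

Condition \eqref{eq:i1} holds at the start, and \eqref{eq:i2} holds after step 1.
In step 2, the vector $u'=(u\wedge y^+)\vee v$ satisfies $v\le u'\le u$.
So $f([\ell,u'])\le f([\ell,u])\le u\wedge y^+\le u'$, and \eqref{eq:i2} is preserved.

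When step 3 is reached we have $u'=u$, and hence $u\le y^+\vee v$.
Put $\ell'=\ell\vee y^-$.
Then
\[
 \ell'\le f([\ell,u])\le u\le y^+\vee v\le\ell'+4/n,\qquad f([\ell',u])\ge f([\ell,u])\ge\ell' .
\]
So \eqref{eq:i1} holds for the new pair $(\ell',u)$.
If the oracle stops instead, then $\ell'=\ell$, and the true box $[\ell,u]$ has width at most $4/n\le\varepsilon$.

The vectors $\ell$ and $u$ stay in $K\cap\frac1n\mathbb Z^d$.
Each repetition of step 2 strictly lowers $u$, and each return to step 1 strictly raises $\ell$.
So there are at most $dn+1$ passes with at most $dn+1$ probes each.
Multiplying by the length of a probe gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
For $x\le y$, the box $\spn xy$ is true exactly when $x\le\phi(x,y)\le y$.

\emph{(a)} We have $\beta(x^-)=x^-$.
Put $z=\alpha(x^-)$, so that $z\le x^-$ and $\phi(z,x^-)=z$.
Since $\beta$ is isotone, $\beta(z)\le x^-$, and therefore
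\[
 \beta(z)=\phi(z,\beta(z))\le\phi(z,x^-)=z .
\]
By Knaster--Tarski, the least fixed point of $\beta$ lies below every $z$ with $\beta(z)\le z$.
So $z=x^-$, and $x^-$ is uncontested.
Dually, so is $x^+$.
Every uncontested cell is fixed by both $\beta$ and $\alpha$, and so lies between $x^-$ and $x^+$.

\emph{(b)} For $x\le y$ define
\[
 f^\uparrow(\spn xy)=f\bigl(\spn x{y\vee\beta(x)}\bigr).
\]
This is monotone on grid boxes.
Extend it to a member of $\Mon$ by giving any box the supremum of the values at the grid boxes $\preceq$ it, with $\sup\emptyset=0$.

The reactions $f^\uparrow$ and $f$ agree on the grid boxes with $\beta(x)\le y$.
At any other grid box, the value of $f^\uparrow$ lies in the interior of the cell
\[
 \phi(x,y\vee\beta(x))\ge\phi(x,\beta(x))=\beta(x).
\]
This cell is not $\le y$, so the box is false under $f^\uparrow$.
By honesty and Lemma~\ref{lem:couple}, with $P_f$-probability at least $1-\delta$ every answer satisfies $\beta(x)\le y$.
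Dually, with probability at least $1-\delta$ every answer satisfies $x\le\alpha(y)$.
For a single cell $x=y$, the two conditions give $\beta(x)\le x\le\alpha(x)\le\beta(x)$, so $x$ is uncontested.

\emph{(c)} Let $\bot$ and $\top$ be the least and greatest cells.
The oracle keeps a list of grid boxes, each with a recorded cell.
It calls $C=\spn xy$, with $x\le y$, \emph{certified} if
\begin{itemize}
\item $x=\bot$, or some listed box $\preceq C$ has recorded cell $\ge x$; and
\item $y=\top$, or some listed box $\succeq C$ has recorded cell $\le y$.
\end{itemize}
As long as some certified box is unlisted, the oracle picks one and announces it repeatedly.
After $s$ repetitions it forms the ball of radius $\sqrt{\log(4dn^{2d}s^2/\delta)/(2s)}$ around the mean outcome.
Once this ball lies in the interior of a cell, it lists the box with that cell.
When no unlisted certified box remains, it repeats any listed box for ever.

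There are at most $n^{2d}$ grid boxes.
So by (H), under any reaction, with probability at least $1-\delta$ every ball contains the reaction to its box.
On this event the recorded cells are correct, and under a monotone reaction every certified box is then true.
Hence the oracle is $\delta$-honest for $\Mon$.
For off-grid $f$, on the same event each run of repetitions ends, and after finitely many rounds every certified box is listed.

Let $x$ be uncontested.
Put $a_0=\bot$, $a_{i+1}=\phi(a_i,x)$ and $b_0=\top$, $b_{j+1}=\phi(x,b_j)$.
In finitely many steps, $a_i$ increases to $\alpha(x)=x$ and $b_j$ decreases to $\beta(x)=x$.
We show by induction on $i+j$ that $C_{ij}=\spn{a_i}{b_j}$ is on the final list.
If $i>0$, the listed box $C_{i-1,j}\preceq C_{ij}$ has recorded cell $\phi(a_{i-1},b_j)\ge\phi(a_{i-1},x)=a_i$.
If $j>0$, the listed box $C_{i,j-1}\succeq C_{ij}$ has recorded cell $\phi(a_i,b_{j-1})\le\phi(x,b_{j-1})=b_j$.
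So $C_{ij}$ is certified, and hence listed.
For large $i$ and $j$ it is the cell $x$.
\end{proof}

\section{Admissible Answers}

\begin{proof}[Proof of Lemma~\ref{lem:adm}]
We define a map $\Phi$ from boxes to cubes.
Let $B=[L,U]$ have width $s$, and put $w=\min\{1,s/\eta\}$.
If $w=1$, let $\Phi(B)=K$.
Otherwise each $s_i=U_i-L_i$ is at most $w<1$, and we let
\[
 \Phi(B)=Q(p,w),\qquad p_i=L_i/(1-s_i)\in[0,1].
\]
Then $L_i=p_i-s_ip_i$ and $U_i=p_i+s_i(1-p_i)$.
Since $0\le s_i\le w$, it follows that $p\in B\subseteq Q(p,w)$.
For $y\in B$ we get
\[
 d_H(Q(p,w),Q(y,w))=(1-w)\|p-y\|\le s=\eta w .
\]
If $w=1$, the inclusion $B\subseteq\Phi(B)$ is trivial and $Q(y,1)=K$ for all $y$.
In both cases $\eta w\le s$.

The map $\Phi$ is continuous where $w<1$.
It is also continuous where $w=1$, because every cube of width $w$ is within $1-w$ of $K$.
In the coordinates $(\ell,w)$, the cubes form the compact convex set $\{0\le w\le1,\ 0\le\ell_i\le1-w\}$.
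By Brouwer's theorem some cube satisfies $C=\Phi(B(C))$, and by the above it is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider the event that, for every level $k$ and every bin $J$ of that level that becomes full, $\hat y_J$ is within $2^{-k}$ of the mean of $f(C_t)$ over the same $n_k$ rounds.
By (H) it fails with probability at most
\[
 \sum_{k\ge0}2dN_k\,e^{-2n_k4^{-k}}\le\sum_{k\ge0}\delta2^{-k-1}=\delta .
\]
We work on this event.

For any cube $C$ and any $C'\in J$ we have $\|f(C)-f(C')\|\le\Lambda\dist(C,J)+2^{-k}$.
So $f(C)$ satisfies \eqref{eq:band}, and $f(C)\in B_t(C)$ for all $t$ and $C$.
Only finitely many bins are full at any time, since $n_k\to\infty$.
Hence $B_t(C)$ is a nonempty box that depends continuously on $C$, and Lemma~\ref{lem:adm} provides an admissible cube.
By (A1) and (A2), every answer is true and has bias at most $\eta w_t$.

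Say that round $t$ has \emph{scale} $k$ if $4\cdot2^{-k}<\eta w_t\le8\cdot2^{-k}$.
Every round with $w_t>\varepsilon$ has a scale $k\ge0$ with $2^k<8/(\eta\varepsilon)$.
If $C_t$ lies in a full bin of level $k$, then $B_t(C_t)$ has width at most $4\cdot2^{-k}$, and by (A3) the round does not have scale $k$.
So each bin of level $k$ contains the answers of at most $n_k$ rounds of scale $k$.

The widths of scale $k$ fill an interval of length at most $4\cdot2^{-k}/\eta$.
So the answers of scale $k$ lie in at most $(3\Lambda2^k)^d\cdot10\Lambda/\eta$ bins of level $k$.
The number of answers wider than $\varepsilon$ is therefore at most
\[
 \sum_{k:\,2^k<8/(\eta\varepsilon)}\frac{10\Lambda}{\eta}\,(3\Lambda2^k)^d\,n_k .
\]
The terms grow at least geometrically, so the sum is of the order of its last term, which gives the stated bound.
\end{proof}

\section{The Lower Bound}

Throughout this section $\Lambda\ge40$ and $\varepsilon\le1/120$, and we put $r=40\varepsilon/\Lambda\le\varepsilon$.
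Let $z:\mathbb R\to[-1,1]$ equal $(-1)^k$ on the \emph{plateau} $[2kr,(2k+1)r]$, for $k\in\mathbb Z$, and be affine between plateaus.
It is $(2/r)$-Lipschitz.
For a box with midpoint $c$ and width $w$, put
\[
 h_1=5\varepsilon+3\varepsilon z(c_d)-w,\qquad h_{i+1}=10\varepsilon z(c_i)\quad(1\le i<d),
\]
and let $f_i$ be $c_i+h_i$ truncated to $[\frac14,\frac34]$.
The midpoint is $1$-Lipschitz for $d_H$ and the width is $2$-Lipschitz.
So $f_1$ has Lipschitz constant at most $3+6\Lambda/40$, the other coordinates have at most $1+\Lambda/2$, and $f\in\Lip$.

In this section ``true'' refers to this $f$.
A \emph{chain} is a finite sequence of true boxes in which consecutive members are at distance less than $r$.

\begin{lemma}[The tunnel is long]\label{lem:tunnel}
Every chain from a box of width above $16\varepsilon$ to a box of width at most $\varepsilon$ has at least
$M=\bigl\lceil\frac\Lambda{60}\bigl(\frac\Lambda{320\varepsilon}\bigr)^d\bigr\rceil$ steps.
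\end{lemma}

\begin{proof}
After dropping an initial part, only the first member has width above $16\varepsilon$.
Then all members have $w\le16\varepsilon+2r\le18\varepsilon$, so $w/2<1/12$.
A true box satisfies $|f_i-c_i|\le w/2$.
Since $f_i\ge\min\{c_i+h_i,\frac34\}$, the inequality $h_i>w/2$ forces $\frac34\le c_i+w/2$.
With the symmetric argument, every member satisfies
\begin{equation}\label{eq:sign}
 h_i>w/2\ \Rightarrow\ c_i>\tfrac23,\qquad h_i<-w/2\ \Rightarrow\ c_i<\tfrac13 .
\end{equation}

Call a consecutive part of the chain an \emph{$i$-sweep} if $c_i<\frac13$ at one end and $c_i>\frac23$ at the other.
The first member has $h_1\le8\varepsilon-w<-w/2$, and the last has $h_1\ge2\varepsilon-w>w/2$.
So the chain is a $1$-sweep.
Pass to a shortest $1$-sweep inside it.
Its inner members have $c_1\in[\frac13,\frac23]$, and hence $|h_1|\le w/2$ by \eqref{eq:sign}.
They therefore satisfy
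\begin{equation}\label{eq:width}
 z(c_d)=-1\ \Rightarrow\ w\le4\varepsilon,\qquad z(c_d)=1\ \Rightarrow\ w\ge\tfrac{16}3\varepsilon .
\end{equation}

Let $P+1$ be the number of plateaus inside $[\frac13,\frac23]$.
Then $P\ge\frac1{6r}-\frac52\ge\frac1{8r}=\frac\Lambda{320\varepsilon}$, because $r\le1/60$.
A step changes $c_i$ by less than the length of a plateau.
So an $i$-sweep visits these plateaus in order, at inner members where $z(c_i)$ alternates between $1$ and $-1$.

If $i<d$, then $|h_{i+1}|=10\varepsilon>w/2$ at these members.
By \eqref{eq:sign} they delimit $P$ many $(i+1)$-sweeps with no step in common.
Repeating this gives $P^{d-1}$ such $d$-sweeps.
These in turn contain $P^d$ parts with no step in common whose two ends have opposite values $\pm1$ of $z(c_d)$.
All these ends are inner members of our $1$-sweep.
By \eqref{eq:width}, the width changes by at least $4\varepsilon/3$ along each part, and it changes by less than $2r$ per step.
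So each part has at least $2\varepsilon/(3r)=\Lambda/60$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define the \emph{depth} of a true box as the least number of steps in a chain that leads to it from a true box of width above $16\varepsilon$, or as $\infty$ if there is no such chain.
Boxes of positive depth have width at most $16\varepsilon$.
By Lemma~\ref{lem:tunnel}, true boxes of width at most $\varepsilon$ have depth at least $M$.
Such boxes exist, since $g$ has a fixed point.

\emph{The alternatives.}
For $0\le j<M$, let $V_j$ be the set of true boxes of depth above $j$.
Obtain $f^{(j)}$ from $f$ by adding
\[
 17\varepsilon\max\{0,\ 1-\dist(C,V_j)/r\}
\]
to the first coordinate.
That coordinate now has values in $[\frac14,\frac9{10}]$ and Lipschitz constant at most $3+23\Lambda/40\le\Lambda$, so $f^{(j)}\in\Lip$.
Every box in $V_j$ is false under $f^{(j)}$, because the shift exceeds its width.
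A true box of depth below $j$ is at distance at least $r$ from $V_j$, so $f^{(j)}=f$ there.

\emph{Each depth takes many rounds.}
Let $\tau_j$ be the first round whose answer is not true or lies in $V_j$.
Put $\nu=\log(1/\delta)/(6600\varepsilon^2)$.
Let $A_j$ be the event that $\tau_j$ is finite, that $C_{\tau_j}\in V_j$, and that at most $\nu$ earlier answers had depth exactly $j$.
Honesty gives $P_{f^{(j)}}(A_j)\le\delta$.

Let $R_t$ be the likelihood ratio of $P_f$ to $P_{f^{(j)}}$ for the first $t$ outcomes.
With $p=f_1(C_t)$ and $q=f^{(j)}_1(C_t)$, put
\[
 \chi_t=\frac{(p-q)^2}{q(1-q)}\le3300\varepsilon^2 .
\]
Under $P_{f^{(j)}}$, the process $R_t^2/\prod_{s\le t}(1+\chi_s)$ is a nonnegative martingale starting at $1$.
The time $\sigma=\tau_j-1$ is a stopping time, and $A_j$ is determined by then, because each answer is a function of the seed and the earlier outcomes.
Before $\tau_j$, only answers of depth $j$ can have $\chi_t>0$.
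So on $A_j$ we have $\prod_{s\le\sigma}(1+\chi_s)\le e^{3300\varepsilon^2\nu}=\delta^{-1/2}$.
Optional stopping gives $E_{f^{(j)}}[R_\sigma^21_{A_j}]\le\delta^{-1/2}$, and Cauchy--Schwarz gives
\[
 P_f(A_j)=E_{f^{(j)}}[R_\sigma1_{A_j}]\le(\delta\cdot\delta^{-1/2})^{1/2}=\delta^{1/4}.
\]

\emph{Adding up.}
Suppose all answers are true and one of the first $M\nu/2$ has width at most $\varepsilon$.
Then $\tau_j\le M\nu/2$ and $C_{\tau_j}\in V_j$ for all $j<M$.
At most $M/2$ depths can occur more than $\nu$ times in these rounds, so at least $M/2$ of the events $A_j$ occur.
By Markov's inequality this has $P_f$-probability at most $2\delta^{1/4}$.
Some answer is false with probability at most $\delta\le\delta^{1/4}$.
Finally, $M\nu/2$ is at least the number of rounds in the theorem.
\end{proof}

\section{The Canonical Equilibrium}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The map $H(p,w)=p-f(Q(p,w))$ extends to a $C^2$ map $\mathbb R^{d+1}\to\mathbb R^d$.
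By Sard's theorem, almost every $v$ is a regular value of both $H$ and $H(\cdot,0)$.
Every $v$ is a regular value of $H(p,1)=p-f(K)$.
Take such a $v$, small enough that $f+v$ has values in $(0,1)^d$.

The set $W=\{(p,w)\in K\times[0,1]:H(p,w)=v\}$ then has $p\in(0,1)^d$ throughout.
So it is a compact one-dimensional manifold whose boundary consists of its points with $w\in\{0,1\}$.
It has exactly one point with $w=1$.
The component of that point is an arc, whose other end must have $w=0$ and is its only point with $w=0$.

The map $(p,w)\mapsto Q(p,w)$ is a continuous bijection from the compact set $W$ to the cubes that are centred for $f+v$, and hence a homeomorphism.
So $\Gamma_{f+v}$ contains exactly one singleton.
There $I-Dg$ is invertible, because $v$ is a regular value of $H(\cdot,0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:choice}]
\emph{(a)} Let $\Lambda'<\Lambda$ be a Lipschitz constant of $f$, and let $Z$ be the compact set of centred cubes.
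In a compact metric space, every neighbourhood of a component contains a closed and open set containing that component.
So $Z$ splits into disjoint compact sets $A\supseteq\Gamma_f$ and $A'$, with $A$ within $r/2$ of $\Gamma_f$ and $A'$ possibly empty.

Choose $s\in(0,r/2]$ with $\dist(A,A')\ge3s$.
Let $S$ and $S'$ be the sets of cubes at distance less than $s$ from $A$ and from $A'$.
On the compact set of remaining cubes, $b_f$ is at least some $b_0>0$.

On all boxes define $\psi(C)=\min\{1,\dist(C,S)/s\}$, and put $\theta=\min\{\frac12,(\Lambda-\Lambda')s\}$.
Obtain $f^+$ and $f^-$ from $f$ by adding $\pm\theta\psi$ to the first coordinate and truncating to $[0,1]$.
Both lie in $\Lip$ and agree with $f$ on $S$.
Choose $0<\eta_0<\min\{b_0,s\theta/2\}$, and let $\eta\le\eta_0$.

Consider a cube $C\notin S$ of width $w$ with $b_f(C)\le\eta$.
It lies in $S'$, so $\psi(C)=1$.
As $K\in S$, we also have $1-w\ge d_H(C,K)\ge s$.
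Since $\theta\le\frac12$, at least one of $f^+(C)$ and $f^-(C)$ is at distance exactly $\theta$ from $f(C)$.
Under that reaction the bias of $C$ is at least
\[
 (1-w)\theta-b_f(C)\ge s\theta-\eta>\eta\ge\eta w .
\]
Apply Lemma~\ref{lem:couple} and unbiasedness to $f^+$ and to $f^-$.
It follows that, with $P_f$-probability at most $2\delta$, the oracle leaves $S$ and its first answer outside $S$ has $b_f\le\eta$.
With probability at most $\delta$, some answer is false or has $b_f>\eta$.
Outside these two events, all answers are true and lie in $S$, and hence within $r$ of $\Gamma_f$.

\emph{(b)} Since $I-Dg(p^\star)$ is invertible, there are $\gamma>0$ and a neighbourhood $U$ of $p^\star$ in $K$ on which $\|g(x)-x\|\ge\gamma\|x-p^\star\|$.
So the other equilibria form a compact set, and their singletons do not belong to the compact set $\Gamma_f$.
Choose $r>0$ smaller than their distance from $\Gamma_f$, and take $\eta_0$ from (a).

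The set $T$ of true cubes at distance at most $r$ from $\Gamma_f$ is compact, and its only singleton is $\{p^\star\}$.
So there is $w_0>0$ such that every $C\in T$ of width $w\le w_0$ has its lower corner $\ell$ in $U$.
For such a cube,
\[
 \gamma\|\ell-p^\star\|\le\|g(\ell)-f(C)\|+\|f(C)-\ell\|\le(\Lambda+1)w .
\]
Hence every $C\in T$ satisfies $d_H(C,\{p^\star\})\le\kappa w$ with $\kappa=\max\{1+(\Lambda+1)/\gamma,\ 1/w_0\}$.
By (a), all answers lie in $T$ with probability at least $1-3\delta$.

\emph{(c)} Intersect the event in (b) with the event in the proof of Theorem~\ref{thm:upper}.
Then $w_t\to0$, so $C_t\to\{p^\star\}$.
In a round of scale $k$, the answer has $w\le8\cdot2^{-k}/\eta$ and $\|\ell-p^\star\|\le8\kappa2^{-k}/\eta$.
The number of bins of level $k$ that contain such cubes is bounded independently of $k$, and each accounts for at most $n_k$ rounds of scale $k$.
Summing $n_k$ over $2^k<8/(\eta\varepsilon)$ gives the claim.
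\end{proof}

\section{Changing Questions}

\begin{proof}[Proof of Proposition~\ref{prop:hyp}]
Let $*$ be the correct hypothesis.
Each $L_{i,t}/L_{*,t}$ is a nonnegative supermartingale.
By Ville's inequality and a union bound, $*$ is never discarded with probability at least $1-\delta$.
In that case every answer is true, by \eqref{eq:hyp}.

Put $\Delta_{i,t}=\|f_{i,t}(C_t)-f_{*,t}(C_t)\|$.
The laws $P$ and $P'$ that the two hypotheses give to $Y_t$ are at total variation distance at least $\Delta_{i,t}$.
So $\sum_y\sqrt{P(y)P'(y)}\le(1-\Delta_{i,t}^2)^{1/2}\le e^{-\Delta_{i,t}^2/2}$, and
\[
 (L_{i,t}/L_{*,t})^{1/2}\exp\Bigl(\tfrac12\sum_{s\le t}\Delta_{i,s}^2\Bigr)
\]
is a nonnegative supermartingale.
With probability at least $1-\delta$ it stays below $m/\delta$ for all $i$ and $t$.

If $i\in I_t$, then $L_{i,t-1}/L_{*,t-1}\ge\delta/m$, and so $\sum_{s<t}\Delta_{i,s}^2\le3\log(m/\delta)$.
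Hence the sum of $\Delta_{i,t}^2$ over all rounds with $i\in I_t$ is at most $1+3\log(m/\delta)$.
Finally, \eqref{eq:hyp} gives $w_t\le2\max_{i\in I_t}\Delta_{i,t}$, so $w_t^2\le4\sum_{i\in I_t}\Delta_{i,t}^2$.
Summing over $t$ completes the proof.
\end{proof}

\end{document}
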